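# The cost of not splitting: the optimal rate of convergence for sums of potential and non-potential monotone forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider operators $F=\nabla f+B$, where $f$ is convex with $L$-Lipschitz gradient and $B$ is monotone. We determine their oracle complexity, in high dimension, when only the sum $F$ can be evaluated. If $B$ is $M$-Lipschitz and $F$ is $\mu$-strongly monotone, with $\mu\le M\le L$, then $\Theta(\mu^{-1}\sqrt{LM}\log(1/\varepsilon))$ evaluations are necessary and sufficient, even for randomized algorithms. This is polynomially worse than the known complexity of methods that evaluate the two forces separately. For deterministic algorithms the lower bound persists on convex-concave saddle problems, which shows that the upper bound of Wang and Li is optimal up to logarithms. Finally, we find the deterministic complexity of the variational inequality, up to absolute constants, for every concave modulus of continuity of $B$.

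## 1 Preliminaries

The accelerated gradient method of Nesterov [15] was linked to an inertial system with vanishing damping by Su, Boyd and Candès [17]. In [1], Alecsa showed that it is a Lie-Trotter splitting of a system with Hessian-driven damping, and obtained further algorithms by separating potential from non-potential forces. One of them is the accelerated residual method of Nguyen et al. [16], which was designed for general systems of equations and sees only the total force.

In [1], splitting is a way of deriving algorithms. Here we ask whether it is also a computational resource: how much acceleration survives when a force is mostly potential, but its two parts cannot be evaluated separately?

We consider operators
$$F=\nabla f+B:\mathbb R^d\to\mathbb R^d,\qquad \|B(x)-B(y)\|\le\omega(\|x-y\|). \tag{1}$$
Here $f$ is convex with $L$-Lipschitz gradient, $L>0$, the operator $B$ is continuous and monotone, and $\omega:[0,\infty)\to[0,\infty)$ is concave and nondecreasing. We denote this class by $\mathcal F(L,\omega)$. We write $F\in\mathcal F_\mu(L,M)$ if $F-\mu I\in\mathcal F(L,\omega)$ with $\omega(t)=Mt$.

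For $F\in\mathcal F_\mu(L,M)$ we seek the zero $x^*$ of $F$, knowing that $\|x^*\|\le R$. For $F\in\mathcal F(L,\omega)$ we are given a closed convex set $X$ with $0\in X\subset\{\|x\|\le R\}$, and we seek $x\in X$ with
$$\operatorname{Gap}(x):=\sup_{z\in X}\langle F(z),x-z\rangle\le\varepsilon. \tag{VI}$$

We recall what is known for $\omega(t)=Mt$ and $\mu\le M\le L$. Extragradient methods ignore the decomposition and need $O((L/\mu)\log(R/\varepsilon))$ evaluations for the first problem and $O(LR^2/\varepsilon)$ for the second (see [13]). With separate oracles for $\nabla f$ and $B$, Chen, Lan and Ouyang [5] obtained the gap $O(LR^2/N^2+MR^2/N)$ after $N$ steps. In the same model, Lee, Ryu and Yun [10] recently established the complexity
$$\Theta\Big(\Big(\sqrt{L/\mu}+M/\mu\Big)\log(R/\varepsilon)\Big); \tag{Split}$$
see also Jin, Sidford and Tian [8] for separable saddle problems. Without a splitting, Azizian et al. [2] proved local acceleration when the spectrum of the Jacobian lies in a thin ellipse.

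A related question concerns functions $\Phi(x,y)$ that are $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Suppose that each partial gradient is $L$-Lipschitz in its own variable and $M$-Lipschitz in the other, with $M\le L$. Up to logarithms, the lower bound of Zhang, Hong and Zhang [19] and the upper bound of Wang and Li [18] are
$$\sqrt{\frac L{\mu_x}+\frac L{\mu_y}+\frac{M^2}{\mu_x\mu_y}}\qquad\text{and}\qquad\sqrt{\frac L{\mu_x}+\frac L{\mu_y}+\frac{LM}{\mu_x\mu_y}}, \tag{2}$$
respectively. For quadratic $\Phi$ the first is essentially attained [18].

Our first contribution is that, for $\mu\le M\le L$ and $\varepsilon\le R/4$, the complexity of $\mathcal F_\mu(L,M)$ with an oracle for $F$ alone is
$$\Theta\Big(\frac{\sqrt{LM}}{\mu}\log\frac R\varepsilon\Big), \tag{Unsplit}$$
for deterministic and randomized algorithms (Corollary 4 and Theorem 6). For instance, when $M=\sqrt{L\mu}$, splitting lowers the cost from $(L/\mu)^{3/4}$ to $(L/\mu)^{1/2}$.

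Our second contribution is that, for deterministic algorithms, the second expression in (2) is the true one (Theorem 10).

Our third contribution concerns a general modulus. Put
$$r(\varepsilon)=\max\{r\in(0,R]:r\omega(r)\le\varepsilon\},\qquad \mathcal N(\varepsilon)=\frac{R^2}{r(\varepsilon)^2}\Big(1+r(\varepsilon)\sqrt{L/\varepsilon}\Big). \tag{3}$$
Then $\mathcal N(\varepsilon)$ is the deterministic complexity of (VI), up to absolute constants (Theorem 13).

### 1.1 Some notes on the oracle model

An algorithm knows the parameters of the class. It evaluates $F$ at adaptively chosen points $x_0,\dots,x_{N-1}\in\mathbb R^d$ and returns a point $x_N$. Only evaluations are counted, and no linear span assumption is made. Complexities are worst cases over all dimensions, so in the lower bounds $d$ depends on $N$ and on the parameters.

The letters $c,C$ denote positive absolute constants. For $0<s\le1$ we have $r(s\varepsilon)\ge s\,r(\varepsilon)$, and hence
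$$\mathcal N(s\varepsilon)\le s^{-2}\mathcal N(\varepsilon). \tag{4}$$

### 1.2 A brief review of chains

Let $V_j=\operatorname{span}(e_1,\dots,e_j)\subset\mathbb R^n$ and $V_0=\{0\}$. A map $F_0:\mathbb R^n\to\mathbb R^n$ is a *chain* if $F_0(V_j)\subset V_{j+1}$ for all $j<n$. A function $\Phi_0(x,y)$ is a chain if $\nabla\Phi_0(V_j\times V_j)\subset V_{j+1}\times V_{j+1}$ for all $j<n$. The following resisting oracle is classical (see [12] and [3]).

**Lemma 1.** *Let $F_0$ be a chain, $\mu\ge0$, $N<n$ and $d\ge n+N+1$. For every deterministic algorithm there is an isometry $U:\mathbb R^n\to\mathbb R^d$ such that its output on*
$$F(x)=UF_0(U^Tx)+\mu(x-UU^Tx)$$
*satisfies $U^Tx_N\in V_N$. Likewise, if $\Phi_0$ is a chain and the algorithm evaluates $\Phi$ and $\nabla\Phi$, there are isometries $U,U'$ such that its output on*
$$\Phi(x,y)=\Phi_0(U^Tx,U'^Ty)+\tfrac{\mu_x}2\|x-UU^Tx\|^2-\tfrac{\mu_y}2\|y-U'U'^Ty\|^2$$
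*satisfies $U^Tx_N,\,U'^Ty_N\in V_N$.*

*Proof.* When $x_t$ is produced, choose column $t+1$ of $U$ orthogonal to $x_0,\dots,x_t$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all these vectors. Then $U^Tx_t\in V_t$. The answer at $x_t$ therefore depends only on the first $t+1$ columns, so the construction is consistent. For $\Phi$, do this in both variables. ∎

### 1.3 The organization of the paper

Section 2 presents the algorithm and its rate of convergence. Section 3 proves the lower bounds for Lipschitz non-potential forces, first for linear equations and then for saddle problems. Section 4 treats an arbitrary modulus.

## 2 An unsplit inertial algorithm and its rate of convergence

In this section we need less than (1). We assume that $F$ is continuous and monotone, and that:

- **(H1)** $\|F(x)-F(y)\|\le L\|x-y\|+\omega(\|x-y\|)$ for all $x,y$.
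- **(H2)** For every $u$ there is $\varphi\in C^1(\mathbb R^d)$ with $\|F(x)-\nabla\varphi(x)\|\le\omega(\|x-u\|)$ for all $x$.

For (1), take $\varphi=f+\langle B(u),\cdot\rangle$. The operator $(\nabla_x\Phi,-\nabla_y\Phi)$ of a saddle function as in (2) satisfies both assumptions with $\omega(t)=Mt$ and $\varphi(x,y)=\Phi(x,u_2)-\Phi(u_1,y)$. The algorithm never uses $\varphi$.

### 2.1 Nesterov's method on a small ball

Fix $u\in X$, $r>0$ and an integer $T\ge5$, and let $Y=X\cap\{\|x-u\|\le r\}$. Let $x_5=v_5$ minimize $\langle F(u),\cdot\rangle$ on $Y$. For $k=5,\dots,T$, put $\tau_k=5/k$, $a_k=k/(5L)$ and
$$\begin{cases}y_k=x_k+\tau_k(v_k-y_k),\\ v_{k+1}=\operatorname{proj}_Y\big(v_k-a_kF(y_k)\big),\\ x_{k+1}=y_k+\tau_k(v_{k+1}-v_k).\end{cases} \tag{LT-Ball}$$
The first line means $y_k=(x_k+\tau_kv_k)/(1+\tau_k)$. Without the projection, this is the three-step Lie-Trotter splitting from [1, Theorem 2] of
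$$\dot x=\tfrac5t(v-x)-hF(x),\qquad \dot v=-\tfrac t5F(x),$$
with stepsize $h=L^{-1/2}$, except that the first substep is implicit.

**Lemma 2.** *Let $a=\sum_{k=5}^Ta_k$. All the points $y_k$ lie in $Y$, and for every $z\in Y$,*
$$\Lambda(z):=\frac1a\sum_{k=5}^Ta_k\langle F(y_k),y_k-z\rangle\le\beta:=\frac{125Lr^2}{T^2}+32\,r\omega(r).$$

*Proof.* **(Step I)** We have
$$x_{k+1}=\tau_kv_{k+1}+\frac{x_k-\tau_k^2v_k}{1+\tau_k}.$$
By induction, $x_k$ is a convex combination of $v_5,\dots,v_k$ in which $v_k$ has weight at least $\tau_k$. Hence $x_k,y_k\in Y$.

Put $\delta=\omega(r)$, so that $\omega(2r)\le2\delta$. Take $\varphi$ from (H2), normalized by $\min_Y\varphi=\varphi(z^*)=0$. Integrating along segments, and using monotonicity and (H1) respectively, we get for $x,y\in Y$
$$\varphi(y)-\varphi(x)\le\langle F(y),y-x\rangle+\delta\|y-x\|, \tag{5}$$
$$\varphi(x)-\varphi(y)\le\langle F(y),x-y\rangle+\tfrac L2\|x-y\|^2+3\delta\|x-y\|. \tag{6}$$
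Use (5) with $(x,y)=(z^*,u)$ and (6) with $(x,y)=(x_5,u)$. This gives $\varphi(x_5)\le Lr^2/2+4\delta r$.

**(Step II)** Write $g_k=F(y_k)$ and $A_k=a_k/\tau_k=k^2/(25L)$, so that $LA_k\tau_k^2=1$. For $z\in Y$, the projection satisfies
$$2a_k\langle g_k,v_{k+1}-z\rangle\le\|v_k-z\|^2-\|v_{k+1}-z\|^2-\|v_{k+1}-v_k\|^2. \tag{7}$$
The vectors $y_k-x_k$ and $x_{k+1}-y_k$ have norm at most $2r\tau_k$, and their sum is $\tau_k(v_{k+1}-y_k)$. We add (5) at $(x_k,y_k)$ to (6) at $(x_{k+1},y_k)$, multiply by $A_k$ and use (7):
$$a_k\langle g_k,y_k-z\rangle\le A_k\big(\varphi(x_k)-\varphi(x_{k+1})\big)+\tfrac12\|v_k-z\|^2-\tfrac12\|v_{k+1}-z\|^2+8\delta ra_k. \tag{8}$$
Moreover, (6) and (7) with $z=v_k$ give $\varphi(x_{k+1})\le\varphi(y_k)+6\delta r$. By (5),
$$0\le\varphi(x_{k+1})\le\langle g_k,y_k-z^*\rangle+8\delta r. \tag{9}$$

**(Step III)** Let $\mathcal S=a\max_Y\Lambda$. We have $A_5=1/L\le a$ and $A_{k+1}-A_k\le a_k/2$. Summing (8) by parts and using (9), we obtain
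$$\mathcal S\le A_5\varphi(x_5)+\tfrac12\sum_ka_k\varphi(x_{k+1})+2r^2+8\delta ra\le\tfrac12\mathcal S+\tfrac52r^2+16\delta ra.$$
Since $a\ge T^2/(25L)$, the conclusion follows. ∎

### 2.2 Moving the ball

Start from $u_0=0$. At stage $j=0,\dots,K-1$, where $K=\lceil R^2/r^2\rceil$, run (LT-Ball) with center $u_j$. Denote the resulting objects by $Y_j$ and $\Lambda_j$. Let $\bar y_j$ and $\bar g_j$ be the averages of the $y_k$ and of the $F(y_k)$, with weights $a_k/a$.

Let $u_{j+1}$ minimize $\langle\bar g_j,\cdot\rangle$ on $Y_j$. Let $\lambda_j\ge0$ be a Lagrange multiplier of the constraint $\frac12\|z-u_j\|^2\le\frac12r^2$; it exists because $u_j\in X$ is a Slater point. If $\lambda_j=0$, stop and return $\hat x=\bar y_j$. If this never happens, return the average $\hat x$ of the $\bar y_j$ with weights proportional to $1/\lambda_j$.

**Theorem 3.** *Let $F$ be continuous and monotone and satisfy (H1) and (H2). The algorithm uses at most $T\lceil R^2/r^2\rceil$ evaluations, and $\operatorname{Gap}(\hat x)\le\beta$. If $F$ is also $\mu$-strongly monotone with a zero $x^*\in X$, then $\mu\|\hat x-x^*\|^2\le\beta$.*

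*Proof.* For $z\in X$, optimality gives $\langle\bar g_j+\lambda_j(u_{j+1}-u_j),z-u_{j+1}\rangle\ge0$. Also, $\|u_{j+1}-u_j\|=r$ if $\lambda_j>0$. By Lemma 2,
$$\Lambda_j(z)=\Lambda_j(u_{j+1})+\langle\bar g_j,u_{j+1}-z\rangle\le\beta+\frac{\lambda_j}2\Big(\|u_j-z\|^2-\|u_{j+1}-z\|^2-r^2\Big).$$
If $\lambda_j=0$, then $\Lambda_j\le\beta$ on $X$. If all $\lambda_j$ are positive, then
$$\sum_j\frac{\Lambda_j(z)-\beta}{\lambda_j}\le\frac{R^2-Kr^2}2\le0.$$
Monotonicity gives $\langle F(z),\bar y_j-z\rangle\le\Lambda_j(z)$, and strong monotonicity gives $\mu\|\bar y_j-x^*\|^2\le\Lambda_j(x^*)$. Averaging proves both claims. ∎

**Corollary 4.** *Let $F$ be as in Theorem 3.*

*(a) Problem (VI) is solved with at most $C\mathcal N(\varepsilon)$ evaluations.*

*(b) Suppose that $\omega(t)=Mt$, that $F$ is $\mu$-strongly monotone with $0<\mu\le M\le L$, and that $\|x^*\|\le R$. For $\varepsilon\le R/2$, a point within distance $\varepsilon$ of $x^*$ is found with at most $C\mu^{-1}\sqrt{LM}\log(R/\varepsilon)$ evaluations.*

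*Proof.* (a) The choices $r=r(\varepsilon)$ and $T=5\lceil r\sqrt{L/\varepsilon}\rceil$ give $\beta\le37\varepsilon$. Replace $\varepsilon$ by $\varepsilon/37$ and use (4).

(b) Let $X$ be the ball of radius $R$, and take $r^2=\mu R^2/(148M)$ and $T=5\lceil\sqrt{L/M}\rceil$. Then $\beta\le37Mr^2=\mu R^2/4$. So $C\sqrt{LM}/\mu$ evaluations give $\|\hat x-x^*\|\le R/2$. Move the origin to $\hat x$ and repeat. ∎

Part (b) applies to $\mathcal F_\mu(L,M)$, with $2L$ in place of $L$.

**Remark 5.** The ingredients have precedents. Acceleration with inexact gradients on a bounded set is due to d'Aspremont [7]. The function $\Lambda$ is an accuracy certificate in the sense of [14], and steps confined to balls appear in [4]. An outer proximal loop around an accelerated inner solver also underlies [18]. The algorithm discards all its momentum each time the ball moves. The next two sections show that, without a splitting, this loses only a constant factor.

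## 3 Splitting is necessary for Lipschitz non-potential forces

### 3.1 A linear lower bound for randomized algorithms

The hard instance is a convection-diffusion matrix in which convection is differenced downwind over $\ell\approx\sqrt{L/M}$ cells. Its symmetric and skew parts each carry information $\ell$ cells forward. In their sum these entries cancel.

**Theorem 6.** *Let $0<\mu\le M\le L$ and $N\ge0$. There is a dimension $d$ in which, for every randomized algorithm making $N$ evaluations, some affine $F\in\mathcal F_\mu(L,M)$ has $\|x^*\|=R$ and*
$$\mathbb E\|x_N-x^*\|\ge\frac R2\exp\Big(-\frac{8\mu N}{\sqrt{LM}}\Big).$$

*Proof.* **(Step I)** Let $\ell=\lfloor\sqrt{L/M}\rfloor$, and let $(Sx)_i=x_{i+1}$ on $\mathbb R^n$, with $x_{n+1}=0$. Put
$$A=\tfrac L4(2I-S-S^T)+\tfrac M2(S^\ell-I)+\mu I,\qquad b=\tfrac L4e_1.$$
Then $x\mapsto Ax-b$ is a chain. The skew part of $A$ has norm at most $M/2$. The symmetric part of $A-\mu I$ is the Toeplitz matrix with symbol
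$$\tfrac L2(1-\cos t)-\tfrac M2(1-\cos\ell t).$$
This symbol lies in $[0,L]$, because $1-\cos\ell t\le\ell^2(1-\cos t)$. So the chain belongs to $\mathcal F_\mu(L,M)$.

Let $\vartheta\in(0,1)$ solve
$$\tfrac L4(1-\vartheta)^2/\vartheta+\tfrac M2(1-\vartheta^\ell)=\mu.$$
If $\mu\le M/4$, the second term gives $\ell\log(1/\vartheta)\le4\mu/M$. If $\mu>M/4$, we use the bound $\log(1/\vartheta)\le2\sqrt{\mu/L}$ from the first term. In both cases
$$\log(1/\vartheta)\le8\mu/\sqrt{LM}.$$
The vector $(\vartheta^i)_{i\le n}$ solves $Ax=b$ except in the last $\ell$ rows, where the residual tends to zero as $n\to\infty$. Since $\|A^{-1}\|\le1/\mu$, we can fix $n$ so large that $\xi=A^{-1}b$ satisfies $\operatorname{dist}(\xi,V_N)\ge\frac34\vartheta^N\|\xi\|$. We rescale $b$ so that $\|\xi\|=R$.

**(Step II)** We reduce to a block Krylov space, in the spirit of [6]. Let $\mathbb R^d=\mathbb R^n\otimes\mathbb R^m$ and $\bar A=A\otimes I$. Identify $\mathbb R^n$ with $V=\mathbb R^n\otimes e_1$. Take a Haar distributed $U\in O(d)$ and
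$$F(x)=U(\bar AU^Tx-b),\qquad x^*=U\xi.$$

Fix the random seed of the algorithm and sample $U$ progressively. Before $x_t$ is processed, $U$ has been exposed on a subspace $W_t$, with $W_0=\{0\}$. Conditionally on the past, it is a uniformly distributed isometry from $W_t^\perp$ onto $(UW_t)^\perp$. Thus the component of $U^Tx_t$ in $W_t^\perp$ has a uniform direction, which we generate by projecting a fresh standard Gaussian vector $\zeta_t$. To answer the query, we expose $U$ on
$$W_{t+1}=W_t+\operatorname{span}(U^Tx_t,\ \bar AU^Tx_t-b).$$
By induction, $W_t\subset V_t+\operatorname{span}\{\bar A^j\zeta_i:i<t,\ j\le t\}$. Therefore
$$U^Tx_N\in V_N+Z,\qquad Z=\operatorname{span}\{\bar A^j\zeta_i:0\le i,j\le N\}.$$

The law of $Z$ is invariant under permutations of the $m$ copies of $\mathbb R^n$. For the orthogonal projections this gives
$$\mathbb E\|P_ZP_V\|^2\le\mathbb E\operatorname{tr}(P_ZP_V)\le(N+1)^2/m.$$
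Every $v\in V$ satisfies $\operatorname{dist}(v,Z)\ge(1-\|P_ZP_V\|)\|v\|$. With $m=9(N+1)^2$, we get
$$\mathbb E\|x_N-x^*\|\ge\tfrac23\operatorname{dist}(\xi,V_N)\ge\tfrac12\vartheta^NR.$$
After averaging over the seed, some fixed $U$ satisfies the same bound. ∎

**Remark 7.** Products with the transposed Jacobian would split an affine operator at once. On the whole class, however, derivatives do not help deterministic algorithms, even if the oracle returns the entire germ of $F$.

To see this, apply Lemma 1 to the chain of Step I, and answer at $x_t$ with the germ of $F(x_t)+\mu(x-x_t)$. Let $A_s$ and $A_a$ be the symmetric and skew parts of the Jacobian of $F-\mu I$. Around each distinct query point, subtract from $F$
$$\nabla\big(\tfrac12\chi(\|y\|)\langle A_sy,y\rangle\big)+\chi(\|y\|)A_ay,\qquad y=x-x_t.$$
Here $0\le\chi\le1$ equals $1$ near $0$, and the supports are disjoint and avoid $x^*$. Taking $\chi$ slowly varying in $\log t$, we can ensure $|t\chi'|+|t^2\chi''|\le\eta$ for any $\eta>0$.

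The new operator has the announced germs and the same zero. Apart from $\mu I$, its two parts have Jacobians $(1-\chi)A_s+O(\eta L)$ and $(1-\chi)A_a+O(\eta M)$. Adding $\mu I/4$ to each shows that it lies in $\mathcal F_{\mu/2}(2L,M)$ for small $\eta$.

### 3.2 Rooms and corridors

The two nonlinear lower bounds share one device. We take $K$ distinguished coordinates, called rooms, and join consecutive rooms by quadratic corridors of length $\ell$. Rescaled subchains of this kind were used in [11] for nonconvex problems. Here the corridors supply the curvature that a non-monotone operator on the rooms lacks.

Let $n=(K-1)\ell+1$, and let the $k$-th room be the coordinate $(k-1)\ell+1$. Let $E:\mathbb R^n\to\mathbb R^K$ extract the rooms, and put $(Dz)_k=z_k-z_{k+1}$ for $k<K$. Set $\tilde x_i=x_i/\sqrt\ell$ at rooms and $\tilde x_i=x_i$ elsewhere, and define
$$\mathcal Q(x)=\frac{\ell^2}2\sum_{i<n}(\tilde x_i-\tilde x_{i+1})^2,\qquad \mathcal Q_0(x)=\mathcal Q(x)-\tfrac12\|DEx\|^2.$$
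For $z\in\mathbb R^K$, let $Jz$ be the vector $x$ with $Ex=z$ for which $\tilde x$ is affine between rooms.

**Lemma 8.** *The Hessian of $\mathcal Q$ is tridiagonal, with norm at most $4\ell^2$. Moreover,*
$$\|Jz\|^2\le2\|z\|^2,\qquad \mathcal Q_0(x)=\mathcal Q(x-JEx)\ge\tfrac12\|x-JEx\|^2.$$
*In particular, $\mathcal Q_0$ is convex and $\nabla\mathcal Q_0(Jz)=0$.*

*Proof.* The first claim is clear. By convexity of the square, the interior of the $k$-th corridor contributes at most $(z_k^2+z_{k+1}^2)/2$ to $\|Jz\|^2$.

On that corridor, the increments of $\tilde x$ have mean $(DEx)_k/\ell^{3/2}$. Separating the mean from the fluctuation gives $\mathcal Q(x)=\frac12\|DEx\|^2+\mathcal Q(x-JEx)$.

Finally, $w=x-JEx$ vanishes at the rooms. So each $w_i^2$ is at most $\ell$ times the sum of the squared increments on its corridor, and $\|w\|^2\le2\mathcal Q(w)$. ∎

### 3.3 Convex-concave saddle problems

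Theorem 6 has no analogue for quadratic saddle functions, because their separable part can be read from $\nabla\Phi(x,0)$ and $\nabla\Phi(0,y)$. We therefore need a nonlinear link between consecutive rooms. It must act like a bilinear coupling near the solution, but exert no force on a room that is still at zero.

For $z=(x,y)$ and $z'=(x',y')$ in $\mathbb R^2$, write $w=(w_1,w_2)=z-z'$. Homogeneity refers to positive scalars.

**Lemma 9.** *There are a constant $C_0\ge1$ and $2$-homogeneous functions $\Psi(z,z')$ and $\kappa(w)$, with Lipschitz gradients, such that:*

*i) $\tilde\Psi:=\Psi+\frac{C_0}2(w_1^2-w_2^2)$ is convex in $(x,x')$ and concave in $(y,y')$;*

*ii) $\nabla_{z'}\Psi(z,0)=0$ for every $z$;*

*iii) $\tilde\Psi=y'w_1+\kappa(w)$ whenever $\min(x',y')>22\|w\|$.*

*Proof.* For $(t,w)\in\mathbb R^3$, put $\rho=\sqrt{t^2+\|w\|^2}$ and $\gamma(t,w)=4(w_2-w_1)\rho$. Define
$$P_1=-\partial_{w_1}\gamma=4\rho+\frac{4(w_1^2-w_1w_2)}\rho,\qquad P_2=\partial_{w_2}\gamma-w_1=4\rho+\frac{4(w_2^2-w_1w_2)}\rho-w_1.$$
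These functions are $1$-homogeneous, even in $t$ and smooth away from the origin, and $\rho\le P_i\le11\rho$. For a small absolute constant $\eta\le1/22$, let
$$q_i(t,w)=P_i(\eta t,w)-t,\qquad p_i=\tfrac12\max(q_i,0)^2,$$
$$\kappa_0(w)=\gamma(0,w)-p_1(0,w)+p_2(0,w),$$
and set
$$\Psi(z,z')=y'w_1+\kappa_0(w)+p_1(x',w)-p_2(y',w).$$
The gradients of $p_i$ and $\kappa_0$ are $1$-homogeneous and locally Lipschitz away from the origin. Hence they are globally Lipschitz.

i) Write $\rho_\eta=\rho(\eta t,w)$. Uniformly in $\eta$,
$$|\partial_tq_i+1|\le C\eta,\qquad|\partial_t^2q_i|\le C\eta^2/\rho_\eta,\qquad|q_i|\le C\rho_\eta/\eta.$$
So we can fix $\eta$ such that $\partial_tq_i<0$ and, on $\{q_i>0\}$,
$$\partial_t^2p_i=(\partial_tq_i)^2+q_i\,\partial_t^2q_i\ge\tfrac12.$$
The Hessian of $p_i$ is bounded on $\{q_i>0\}$ and zero on $\{q_i<0\}$, and the remaining set is null. By Young's inequality, $p_i+C\|w\|^2$ has a nonnegative Hessian almost everywhere, so it is convex in $(t,w)$.

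Now fix $(y,y')$ and use the variables $(x',w_1)$. The term $y'w_1$ is linear, and $p_1+Cw_1^2$ is convex. The term $\kappa_0-p_2$ depends only on $w_1$ and has a Lipschitz derivative. This proves convexity for large $C_0$. Concavity in $(y',w_2)$ follows in the same way.

ii) We have $\Psi(z,0)=\gamma(0,z)$. Evenness in $t$ gives $\partial_tp_i(0,w)=-P_i(0,w)$. Hence, at $z'=0$ and with $z$ fixed,
$$\partial_{x'}\Psi=-P_1-\partial_{w_1}\gamma=0,\qquad\partial_{y'}\Psi=w_1+P_2-\partial_{w_2}\gamma=0.$$

iii) If $t>22\|w\|$, then $P_i(\eta t,w)\le11(\eta t+\|w\|)<t$, so $p_i(t,w)=0$. Take $\kappa=\kappa_0+\frac{C_0}2(w_1^2-w_2^2)$. ∎

**Theorem 10.** *There are absolute constants $c,C>0$ with the following property. Let $0<\mu_x,\mu_y\le cM$ and $M\le L$. For every deterministic algorithm making $N$ evaluations of $(\Phi,\nabla\Phi)$ there is, in sufficiently high dimension, a function*
$$\Phi(x,y)=f_1(x)-f_2(y)+H(x,y)$$
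*whose saddle point $z^*\ne0$ and the output $z_N$ satisfy*
$$\|z_N-z^*\|\ge\tfrac12\exp\Big(-CN\sqrt{\frac{\mu_x\mu_y}{LM}}\Big)\|z^*\|.$$
*Here $f_1,f_2$ are quadratics with $L$-Lipschitz gradients, strongly convex with constants $\mu_x,\mu_y$, and $H$ is convex-concave with $M$-Lipschitz gradient.*

*Proof.* **(Step I: the function.)** Let $\ell=\lfloor\sqrt{L/M}\rfloor$, $m=c_1M$ and $\sigma=C_0m$. For $x,y\in\mathbb R^n$, write $\zeta_k=((Ex)_k,(Ey)_k)$ and define
$$H(x,y)=m\sum_{k<K}\tilde\Psi(\zeta_k,\zeta_{k+1}),\qquad f_i(x)=\sigma\mathcal Q_0(x)+\frac{\nu_i}2\|Ex\|^2+b_ix_1.$$
The numbers $\nu_1\in[4\mu_x,16\mu_x]$, $\nu_2\in[4\mu_y,16\mu_y]$ and $b_1,b_2$ are chosen below. Fix the absolute constant $c_1$ so that $\nabla H$ is $M$-Lipschitz and $8\sigma\le M$. By the hypothesis, we may assume that $\iota=\max(\mu_x,\mu_y)/m$ is as small as we wish.

The function $H$ is convex-concave by Lemma 9. The gradient of $f_i$ has Lipschitz constant at most $4\sigma\ell^2+\nu_i\le L$. Since $\sigma\ge2\mu_x$, Lemma 8 shows that the quadratic part of $f_1$ is at least
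$$\mu_x\|x-JEx\|^2+\mu_x\|JEx\|^2\ge\tfrac{\mu_x}2\|x\|^2.$$
The same holds for $f_2$ with $\mu_y$.

In $\Phi_0=f_1(x)-f_2(y)+H(x,y)$, the terms $\|DEx\|^2$ and $\|DEy\|^2$ cancel:
$$\Phi_0=\sigma\mathcal Q(x)-\sigma\mathcal Q(y)+m\sum_{k<K}\Psi(\zeta_k,\zeta_{k+1})+\tfrac{\nu_1}2\|Ex\|^2-\tfrac{\nu_2}2\|Ey\|^2+b_1x_1-b_2y_1.$$
By Lemma 9 ii) and $\nabla\Psi(0,0)=0$, the sum exerts no force on any room beyond the last nonzero one. Since $\mathcal Q$ has a tridiagonal Hessian, $\Phi_0$ is a chain.

**(Step II: the saddle point.)** Put
$$\delta=\frac{8\sqrt{\mu_x\mu_y}}m,\qquad\theta=1-\delta,\qquad\zeta_k=(\alpha_k,\beta_k)=\theta^k(\sqrt{\mu_y},\sqrt{\mu_x}),$$
and consider the point $\hat z=(J\alpha,J\beta)$. The differences $w^k=\zeta_k-\zeta_{k+1}=\delta\zeta_k$ satisfy
$$\|w^k\|\le C\iota\min(\alpha_{k+1},\beta_{k+1}).$$
So Lemma 9 iii) applies near $\hat z$. For $1<k<K$, we obtain
$$\nabla_{\zeta_k}H=m\big(\beta_{k+1}-\beta_k,\ \alpha_{k-1}-\alpha_k\big)+m\big(\nabla\kappa(w^k)-\nabla\kappa(w^{k-1})\big).$$
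The last term has norm at most $Cm\delta\iota\min(\alpha_k,\beta_k)$. Since $m\delta\beta_k=8\mu_x\alpha_k$ and $m\delta\alpha_k=8\mu_y\beta_k$, it follows that
$$\nabla_{\zeta_k}H=(-\nu_1\alpha_k,\ \nu_2\beta_k),\qquad\nu_1=8\mu_x(1+O(\iota)),\quad\nu_2=8\mu_y(1+O(\iota)).$$
By homogeneity, $\nu_1$ and $\nu_2$ depend on neither $k$ nor $K$. We use these values in Step I, and choose $b_1,b_2$ to cancel the gradient at the first room.

By Lemma 8, $\nabla\Phi_0(\hat z)$ now vanishes except at the last room, where it tends to zero as $K\to\infty$. By strong monotonicity, the distance from $\hat z$ to the saddle point of $\Phi_0$ also tends to zero.

**(Step III: the bound.)** A point of $V_N\times V_N$ vanishes at all rooms $k\ge\lceil N/\ell\rceil+1$. Also, $\|\hat z\|^2\le2\sum_k\|\zeta_k\|^2$. So, as $K\to\infty$, the distance from the saddle point to $V_N\times V_N$, divided by the norm of the saddle point, is at least
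$$2^{-1/2}\theta^{N/\ell+1}-o(1).$$
For small $\iota$ and large $K$, this exceeds $\frac12e^{-2\delta N/\ell}$. Since $\delta/\ell\le C\sqrt{\mu_x\mu_y/(LM)}$, Lemma 1 finishes the proof. ∎

**Remark 11.** The partial gradients of this $\Phi$ are $2L$-Lipschitz in their own variable and $M$-Lipschitz in the other. When $\mu_x,\mu_y\le cM$, the term $LM/(\mu_x\mu_y)$ dominates the second expression in (2). So Theorem 10 matches the upper bound of Wang and Li up to logarithms. When $\max(\mu_x,\mu_y)>cM$, the two expressions in (2) are already comparable. For $\mu_x=\mu_y\le cM$, Corollary 4 (b) matches Theorem 10 with no logarithmic loss.

## 4 Non-potential forces with an arbitrary modulus

For a general $\omega$ we need an operator on the rooms that is bounded as well as Lipschitz, uniformly in $K$. Let $\Pi$ be the projection of $\mathbb R^{K-1}$ onto the centered ball of radius $3$, and put
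$$\psi(z)=\tfrac12\|Dz\|^2-\tfrac12\|Dz-\Pi Dz\|^2.$$
Both $\psi$ and $\frac12\|Dz\|^2-\psi$ are convex, and $\nabla\psi(z)=D^T\Pi Dz$. We also set
$$\mathcal I=\{z\in\mathbb R^K:1\ge z_1\ge\dots\ge z_K\ge0\}.$$

**Lemma 12.** *There is an absolute constant $C_1\ge4$ and, for each $K\ge2$, a map $G:\mathbb R^K\to\mathbb R^K$ such that:*

*i) $B_0=G+\nabla\psi$ is monotone, and $\|B_0(z)-B_0(z')\|\le C_1\min(1,\|z-z'\|)$;*

*ii) $G(V_j)\subset V_j$ for every $j\ge1$;*

*iii) for $z\in\mathcal I$ we have $G(z)=-\sum_{1\le k<K}g_ke_k$, where $g_k\ge0$, $\sum_kg_k\ge1-z_K$, and $g_k=0$ whenever $z_{k+1}=1$.*

*Proof.* **(Step I: a priority rule.)** Let $\Delta$ be the set of $g=(g_0,\dots,g_{K-1})\ge0$ with $\sum_kg_k\le1$, and let $(\Theta g)_k=g_0+\dots+g_k$. Then
$$\langle\Theta g,g\rangle=\tfrac12\|g\|^2+\tfrac12\Big(\sum_kg_k\Big)^2.$$
So for each vector of scores $s$ there is a unique $g=\Gamma(s)\in\Delta$ with $\langle s-\Theta g,g'-g\rangle\le0$ for all $g'\in\Delta$. Moreover,
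$$\langle\Gamma(s)-\Gamma(s'),s-s'\rangle\ge\tfrac12\|\Gamma(s)-\Gamma(s')\|^2. \tag{10}$$
The rule has three further properties.

- (a) If $j<k$ and $s_k\le s_j$, then $g_k=0$. Otherwise $(s-\Theta g)_j>(s-\Theta g)_k$, and moving mass from $k$ to $j$ contradicts the definition.
- (b) If $g_k>0$, then $s_k\ge(\Theta g)_k>0$, since $g_k$ may be decreased.
- (c) We have $\sum_kg_k\ge\min(1,\max_ks_k)$. Indeed, if the sum is below $1$, every $g_k$ may be increased, so $s_k\le(\Theta g)_k$.

**(Step II: the operator.)** Let $\varrho(z)=\operatorname{dist}(z,\mathcal I)$. Put $s_0=5\varrho^2$ where $\varrho\le1$, and $s_0=10\varrho-5$ elsewhere. This function is convex. Its gradient is a multiple of $z-\operatorname{proj}_{\mathcal I}z$, is bounded by $10$ and is $10$-Lipschitz. For $1\le k<K$, put
$$s_k(z)=1-z_k+(\Pi Dz)_k.$$
With $g=\Gamma(s(z))$, define
$$G(z)=g_0\nabla s_0(z)-\sum_{1\le k<K}g_ke_k.$$

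i) By (10), $\Gamma$ is $2$-Lipschitz. Hence $G$ and $\nabla\psi$ are bounded and Lipschitz, with absolute constants. For two points $z,z'$, write $\pi=\Pi Dz-\Pi Dz'$. Convexity of $s_0$ and (10) give
$$\langle G(z)-G(z'),z-z'\rangle\ge\langle g-g',s-s'\rangle-\|g-g'\|\|\pi\|\ge-\tfrac12\|\pi\|^2.$$
Since $\Pi$ is a projection, $\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle\ge\|\pi\|^2$. So $B_0$ is monotone.

ii) Let $z\in V_j$. Setting the tail of a point of $\mathcal I$ to zero keeps it in $\mathcal I$. Hence $\operatorname{proj}_{\mathcal I}z$ and $\nabla s_0(z)$ lie in $V_j$.

If $\varrho(z)\ge1$, then $s_k\le4+\varrho\le5\varrho\le s_0$. So $g_k=0$ for all $k\ge1$, by (a).

If $\varrho(z)<1$, then $\|Dz\|\le1+2\varrho\le3$, so $s_k=1-z_{k+1}$. This equals $1$ for all $k\ge j$, and (a) gives $g_k=0$ for $k>j$.

iii) On $\mathcal I$ we have $s_0=0$ and $s_k=1-z_{k+1}$. Apply (b) and (c). ∎

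**Theorem 13.** *Let $N^*(\varepsilon)$ be the least number of evaluations with which a deterministic algorithm solves (VI) for all dimensions, all admissible sets $X$ and all $F\in\mathcal F(L,\omega)$. Then, for every concave nondecreasing $\omega$ and all $L,R,\varepsilon>0$,*
$$c\,\mathcal N(\varepsilon)\le1+N^*(\varepsilon)\le C\,\mathcal N(\varepsilon).$$
*The lower bound holds already when $X$ is the ball of radius $R$ and contains a zero of $F$.*

*Proof.* The upper bound is Corollary 4 (a). By (4), it suffices to prove
$$1+N^*\big(\varepsilon/(5C_1)\big)\ge c\,\mathcal N(\varepsilon).$$
Write $r=r(\varepsilon)$.

**(Step I)** Suppose that $r>R/8$. We use the classical bound for quadratics [12]. For every deterministic algorithm with $N$ gradient evaluations, some convex quadratic $f$ with $L$-Lipschitz gradient and a minimizer $x^*\in X$ satisfies $f(x_N)-f(x^*)\ge cLR^2/(N+1)^2$.

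Testing at $(x_N+x^*)/2$ shows that $\operatorname{Gap}(x_N)$ is at least half of this quantity. Since $\mathcal N(\varepsilon)\le64+8R\sqrt{L/\varepsilon}$, the claim follows.

**(Step II)** Suppose now that $r\le R/8$, so that $r\omega(r)=\varepsilon$. Put
$$K=2\lfloor R^2/(4r^2)\rfloor\ge32,\qquad\ell=\max\big(1,\lfloor r\sqrt{L/\varepsilon}\rfloor\big).$$
If $Lr^2\ge\varepsilon$, define
$$F_0(x)=\nabla\mathcal Q(x)+E^TG(Ex)=\nabla\big(\mathcal Q-\psi\circ E\big)(x)+E^TB_0(Ex).$$
The first expression is a chain, by Lemma 12 ii). In the second, $\mathcal Q-\psi\circ E$ is convex with $4\ell^2$-Lipschitz gradient, by Lemma 8 and the properties of $\psi$.

If $Lr^2<\varepsilon$, then $\ell=1$ and $E=J=I$. In this case we take $F_0=B_0$, which is also a chain.

In both cases, consider
$$F_1(x)=\frac{\omega(r)}{C_1}F_0(x/r).$$
Concavity gives $\omega(t)\ge\omega(r)\min(1,t/r)$, so the non-potential part has modulus $\omega$. The potential part, when present, has Lipschitz constant at most $\ell^2\varepsilon/r^2\le L$. Thus $F_1\in\mathcal F(L,\omega)$.

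For $z\in\mathcal I$, we have $\|rJz\|\le r\sqrt{2K}\le R$ and
$$F_0(Jz)=E^T\big(D^TDz+G(z)\big). \tag{11}$$
By Lemma 12 iii), this vanishes at $z=(1,\dots,1)$. So $F_1$ has a zero in the ball of radius $R$.

**(Step III)** Let $z_k=1$ for $k\le K/2+1$, and let $z$ then decrease linearly to $z_K=1/2$. We have $z\in\mathcal I$ and $\|Dz\|^2\le1/60$. By Lemma 12 iii), the vector (11) is supported on the rooms $k\ge K/2+1$.

If $N\le K\ell/2$, every $x\in V_N$ vanishes on these rooms. Therefore
$$\langle F_1(rJz),x-rJz\rangle=\frac\varepsilon{C_1}\Big(\sum_kg_kz_k-\|Dz\|^2\Big)\ge\frac\varepsilon{C_1}\Big(\frac14-\frac1{60}\Big)>\frac\varepsilon{5C_1}.$$
Apply Lemma 1 to $F_1$ with $\mu=0$, and test the gap at $rUJz$. We conclude that
$$N^*\big(\varepsilon/(5C_1)\big)>K\ell/2\ge c\,\mathcal N(\varepsilon).\qquad∎$$

**Example 14.** For $\omega(t)=Mt$, the complexity is of order
$$1+R\sqrt{\frac L\varepsilon}+\frac{MR^2}\varepsilon+\frac{\sqrt{LM}\,R^2}\varepsilon.$$
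The last term is absent from the split bound of [5].

For a non-potential force of bounded oscillation, $\omega\equiv M$, the complexity is of order
$$1+R\sqrt{\frac L\varepsilon}+\frac{M^2R^2}{\varepsilon^2}+\frac{M\sqrt L\,R^2}{\varepsilon^{3/2}}.$$
If such a $B$ is itself the gradient of a convex function, the method of Lan [9] avoids the last term while evaluating only the sum. So this term comes from the lack of a potential, and not from the roughness of $B$ alone.

## Conclusions and Discussions

1) Separating potential from non-potential forces has a provable computational value. In the strongly monotone Lipschitz case with $\mu\le M\le L$, a splitting keeps Nesterov's complexity $\sqrt{L/\mu}$ up to $M\approx\sqrt{L\mu}$. Without one, it is kept only for $M=O(\mu)$. This limit applies to every method that sees only the residual, including the one of [16] studied in [1].

2) Put $N_B=R^2/r(\varepsilon)^2$, the complexity of the non-potential part alone. Theorem 13 says that the deterministic unsplit complexity is of order
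$$\sqrt{N_B\,\big(N_B+LR^2/\varepsilon\big)}.$$
Nesterov's square root is the case $N_B=1$ of this geometric mean.

3) For deterministic algorithms in high dimension, general saddle problems are harder than quadratic ones with the same constants. By Theorem 10, the product $LM$ in (2) cannot be replaced by $M^2$.

4) Our lower bound against randomized algorithms covers general operators with a Lipschitz non-potential part. We have not shown that Theorem 10, or Theorem 13 for a general modulus, extends to randomized algorithms.
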